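\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}

\title{The exact minimax error in the Bernstein--von Mises theorem for the volatility of a jump diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior for the volatility of a jump diffusion can be built from a model that ignores the jumps and then corrected. Existing Bernstein--von Mises theorems say that, for a fixed jump process, the total variation distance between such a posterior and the efficient normal law tends to zero. Here we find how small this distance can be made. We construct a posterior that uses no information about the jumps and bound its error in finite samples, for any jump process and any dependence on the Brownian motion. Over jumps of activity $r<1$ the error is of order $n^{-(1-r)/2}(\log n)^{1-r/2}$. We identify the leading constant and show that no data-dependent measure has a smaller one. When the jumps are independent of the Brownian motion the best constant is smaller for $r>0$. We characterize it by an obstacle problem in the complex plane and attain it too, again without knowing the activity.
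\end{abstract}

\section{Introduction}
\label{S:intro}

Asset prices are commonly described by a continuous diffusion, which carries the ordinary fluctuations, plus a jump process, which carries the abrupt ones. The simplest such model is
\begin{equation}
\label{eq:model}
X_t=\beta t+\theta^{1/2}W_t+J_t,\quad t\in[0,T],
\end{equation}
where $T$ is fixed, $W$ is a standard Brownian motion and $J$ is the jump part. We observe $X$ at $n$ equally spaced times and want a posterior distribution for the volatility $\theta$, without having to model $J$.

\citet{martin} proposed to fit a model with no jumps, temper its likelihood, and shift the resulting posterior. Their main result (their Theorem~2) says that, if $J$ has finite activity and is independent of $W$, then the modified posterior approaches in total variation a normal law whose variance is the no-jumps Cram\'er--Rao bound. \citet{wang} extended this to L\'evy jumps with Blumenthal--Getoor index below one, and also treated microstructure noise and stochastic volatility. On the frequentist side, efficient estimators are known for jumps of low activity \citep{sahalia.jacod,mancini} and for stable-like jumps of infinite variation \citep{jacod.todorov,boniece}. \citet{jacod.reiss} found the first-order minimax rates, and \citet{figueroa.mancini} the thresholds that minimize the mean square error of the truncated realized variance.

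The two Bernstein--von Mises theorems just cited give no rate and are not uniform in $J$, and this hides large differences between procedures. For example, \citet{martin} allow any threshold $\eta_n\propto n^{-\omega}$ with $\omega\in(0,\frac12)$. A single jump of size $\eta_n/2$ passes under that threshold and moves the center of the posterior by a multiple of $n^{1/2-2\omega}$ standard deviations. Upper bounds on the remainder in semiparametric Bernstein--von Mises theorems were studied, for other models, by \citet{yang}. For the present model we know of neither an upper nor a lower bound.

In Section~\ref{S:model} we describe the misspecified model and the efficient normal law to be approximated. In Section~\ref{S:correcting} we give a new correction, and Theorem~\ref{thm:oracle} bounds its error for finite $n$ with no assumption on $J$. Section~\ref{S:optimal} shows that this bound is the best possible. Suppose that the sum of the $r$th powers of the jumps has mean at most $V$, where $r\in[0,1)$ and $V\ge1$. By Theorem~\ref{thm:any}, the smallest worst-case expected total variation error of any data-dependent measure is asymptotic to
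\begin{equation}
\label{eq:headline}
\frac{c_rV}{2\sqrt\pi\,(\theta T)^{r/2}}\cdot\frac{\{2(1-r)\log n\}^{1-r/2}}{n^{(1-r)/2}},
\qquad c_r=\frac{2^{2-r}(1-r)^{1-r}}{(2-r)^{2-r}},
\end{equation}
and one explicit posterior attains this for all $r$, $V$, $\theta$ and $\beta$ simultaneously. Theorem~\ref{thm:ind} gives the corresponding exact result when $J$ is independent of $W$. Both theorems let $V$ vary with $n$, up to the point where a uniform Bernstein--von Mises theorem becomes impossible.

Several of our tools come from elsewhere. Winsorized scale estimates go back to \citet{huber}, and our way of combining estimates is a variant of the method of \citet{lepski}. The factor $\log(n/k^2)$ that appears below is familiar from sparse normal means, in detection \citep{ingster} and in the rates for quadratic functionals found by \citet{collier}. The duality between two-point lower bounds and estimators that are empirical averages, and its study by complex analysis, is developed by \citet{polyanskiy.wu}, following \citet{donoho.liu}. These works on functionals determine risks up to constant factors. Jumps that react to the price are used by \citet{liu} in first-order lower bounds under infinite variation.

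\section{A misspecified model}
\label{S:model}

Let $\Delta_n=T/n$, $t_i=i\Delta_n$ and $D_i=X_{t_i}-X_{t_{i-1}}$. If drift and jumps are ignored, the likelihood depends on the data only through $v=T^{-1}\sum_iD_i^2$, and a prior $\Pi$ on $(0,\infty)$ gives the posterior
\begin{equation}
\label{eq:post}
\Pi_n^v(d\theta)\propto\theta^{-n/2}\exp\Bigl\{-\frac{nv}{2\theta}\Bigr\}\,\Pi(d\theta).
\end{equation}
We will keep this form, so that inverse gamma priors remain conjugate, and change only the statistic $v$. For $v\le0$ set $\Pi_n^v=\Pi$.

Write $\beta^\star$ and $\theta^\star$ for the true coefficients and $d$ for total variation distance. Throughout, $Z$ is standard normal with density $\phi$, and the prior has a density that is positive and Lipschitz near $\theta^\star$. Define
\[
Z_i=\frac{W_{t_i}-W_{t_{i-1}}}{\Delta_n^{1/2}},\qquad
\mu_i=\frac{J_{t_i}-J_{t_{i-1}}}{(\theta^\star\Delta_n)^{1/2}},\qquad
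S=\sum_{i=1}^nZ_i^2 .
\]
An oracle who could remove the drift and the jumps would use $v=\theta_n^\circ:=\theta^\star S/n$. This is $\theta^\star$ plus the normalized efficient score, so the normal law in the efficient Bernstein--von Mises theorem is
\[
N_n^\circ=\nm(\theta_n^\circ,\,2\theta^{\star2}n^{-1}).
\]
Under finite activity and independence, the center used by \citet{martin} is $\theta_n^\circ+o_\prob(n^{-1/2})$, so their theorem says that their posterior is at distance $o_\prob(1)$ from $N_n^\circ$. We call $\E\,d(\widehat\Pi_n,N_n^\circ)$ the \emph{error} of a data-dependent measure $\widehat\Pi_n$.

\begin{lemma}
\label{lem:laplace}
There is a constant $C$ such that, for all $n$ and all real $v$,
\[
d(\Pi_n^v,N_n^\circ)\le\frac{|nv/\theta^\star-S|}{2\sqrt{\pi n}}+C|v-\theta^\star|+Cn^{-1/2}.
\]
If the prior density is only continuous and positive near $\theta^\star$, the same holds with the last term replaced by a deterministic $o(1)$.
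\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

In particular, the oracle's posterior has error $O(n^{-1/2})$. This is negligible against all the rates below, so our results also measure the distance to the posterior that one would report if the jumps were observed.

\section{Correcting for misspecification}
\label{S:correcting}

The correction replaces the squares in the statistic $v$ by bounded functions. Assume $n\ge150$. We first need a preliminary scale. Let $\bar\theta_n$ be the smallest number $\theta=\exp(l/\sqrt n)$, with $l\ge-n$ an integer, such that
\[
\frac1n\sum_{i=1}^n\min\Bigl\{\frac{D_i^2}{\theta\Delta_n},1\Bigr\}\le\E\min(Z^2,1).
\]

Call an even measurable function $\psi$ a \emph{$(k,\lambda)$-filter} if
\begin{equation}
\label{eq:filter}
\begin{gathered}
0\le\E\psi(Z+m)-1\le\min(m^2,\lambda)\quad\text{for all }m\in\RR,\\
n\,\E\{\psi(Z)-Z^2\}^2\le k^2,\qquad\sup\psi^2\le k .
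\end{gathered}
\end{equation}
Here $\lambda$ limits the bias caused by one jump, and $k$ limits the noise caused by departing from the square. Let $\K$ be the set of powers of two in $[\log^3n,\sqrt n]$. We use two families of $(k,\lambda_k)$-filters $\psi_k$, $k\in\K$.

The \emph{Winsorized filters} are
\[
\psi_k(y)=\min(y^2,\lambda_k)+\E(Z^2-\lambda_k)_+,\qquad\lambda_k=2\log(8n/k^2).
\]
They satisfy \eqref{eq:filter} because $|Z+m|$ is stochastically larger than $|Z|$, because $\prob(Z^2>x)\le e^{-x/2}$ gives $\E(Z^2-\lambda)_+^2\le8e^{-\lambda/2}$, and because $(\lambda_k+1)^2\le\log^3n$.

For the \emph{optimized filters}, let $\lambda_k$ be one plus the infimum of the $\lambda$ for which a $(k,\lambda)$-filter exists, and let $\psi_k$ be any $(k,\lambda_k)$-filter. Finding it is a convex problem that involves neither the data nor any unknown parameter.

To either family we add the index $k=0$, with
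\[
\lambda_0=2\log n,\qquad\psi_0(y)=\bigl[\min\{|y|,\,(2\lambda_0^{1/2}-|y|)_+\}\bigr]^2,
\]
a continuous version of the usual truncation. In both families $\lambda_k\ge1$, and $\lambda_k$ is nonincreasing on $\{0\}\cup\K$. Each function gives an estimate
\[
\hat\theta_{n,k}=\frac{\bar\theta_n}{n}\sum_{i=1}^n\psi_k\Bigl(\frac{D_i}{(\bar\theta_n\Delta_n)^{1/2}}\Bigr).
\]
To combine these, start from $\hat\theta_{n,0}$ and go through $k\in\K$ in increasing order. At each step, move to the nearest point of the interval with center $\hat\theta_{n,k}$ and half-width $\bar\theta_nk(\log n)^2/n$. Call the final point $\tilde\theta_n$. The modified posterior is $\widetilde\Pi_n=\Pi_n^{\tilde\theta_n}$.

\begin{theorem}
\label{thm:oracle}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] $J$ is any process, the filters are Winsorized, and $B_n(\lambda)=\sum_iw_\lambda(\mu_i)$, where $w_\lambda(\mu)=\lambda-(\lambda^{1/2}-|\mu|)_+^2$.
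\item[(b)] $J$ is any process independent of $W$, the filters are of either family, and $B_n(\lambda)=\sum_i\min(\mu_i^2,\lambda)$.
\end{enumerate}
For each $\eps>0$ there is a constant $C$, depending only on $(\eps,\beta^\star,\theta^\star,T,\Pi)$, such that
\begin{equation}
\label{eq:oracle}
\E\,d(\widetilde\Pi_n,N_n^\circ)\le\frac{1+\eps}{2\sqrt{\pi n}}\,\E\min_{k\in\{0\}\cup\K}\bigl\{B_n(\lambda_k)+2k\log^2n\bigr\}+C\,\frac{1+\E B_n(1)}{\sqrt n}.
\end{equation}
Moreover, for each single $k\in\{0\}\cup\K$,
\begin{equation}
\label{eq:single}
\E\,d(\Pi_n^{\hat\theta_{n,k}},N_n^\circ)\le\frac{1+\eps}{2\sqrt{\pi n}}\,\E B_n(\lambda_k)+C\,\frac{1+k+\E B_n(1)}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The constant does not depend on $J$. Suppose that $J$ is the sum of its jumps $\Delta J_t=J_t-J_{t-}$ and that $\sum_t|\Delta J_t|^r<\infty$ almost surely for some $r<1$. Apply part (a) to $J$ multiplied by the indicator that this sum is at most a large constant. With \eqref{eq:EB} below, this gives
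\[
d(\widetilde\Pi_n,N_n^\circ)=O_\prob\bigl(n^{-(1-r)/2}(\log n)^{1-r/2}\bigr).
\]
So the conclusion of \citet{martin} holds with a rate, and without either finite activity or independence. For a prior density that is merely continuous, the bounds acquire an $o(1)$ term that is free of $J$.

Finite variation is not needed either. Let $J$ be an independent symmetric L\'evy process with L\'evy measure $\nu(dx)=x^{-2}\{\log(1/|x|)\}^{-\alpha}dx$ on $|x|<\frac12$, where $0<\alpha\le1$. Splitting the jumps at size $h$ gives $\E\min(J_{\Delta_n}^2,h^2)\le\Delta_n\int\min(x^2,h^2)\,\nu(dx)$, and hence $\E B_n(\lambda_k)\le C(n\lambda_k)^{1/2}(\log n)^{-\alpha}$ in part (b). Taking $k\asymp\sqrt n/\log^3n$ shows that the error is $O\{(\log\log n)^{1/2}(\log n)^{-\alpha}\}$.

The error also controls the calibration of credible bounds. By the Berry--Esseen theorem, the distribution function of $N_n^\circ(\theta\le\theta^\star)$ is within $O(n^{-1/2})$ of the uniform one. Therefore
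\[
\int_0^1\bigl|\prob\{\widetilde\Pi_n(\theta\le\theta^\star)\le\alpha\}-\alpha\bigr|\,d\alpha\le\E\,d(\widetilde\Pi_n,N_n^\circ)+O(n^{-1/2}).
\]

\section{Optimality results}
\label{S:optimal}

For $r\in[0,1]$ and $V>0$, let $\mathcal J(r,V)$ be the class of models \eqref{eq:model} in which $J_t=\sum_{s\le t}\Delta J_s$ is adapted to a filtration for which $W$ is a Brownian motion, and
\[
\E\sum_{t\le T}\min(|\Delta J_t|^r,1)\le V .
\]
We read $|x|^0$ as $1(x\ne0)$, so for $r=0$ this bounds the expected number of jumps. Let $\mathcal J_{\rm ind}(r,V)$ be the subclass in which $J$ is independent of $W$. For a class $\mathcal J$, put
\[
R_n(\widehat\Pi_n,\mathcal J)=\sup_{\mathcal J}\E\,d(\widehat\Pi_n,N_n^\circ),\qquad
R_n(\mathcal J)=\inf_{\widehat\Pi_n}R_n(\widehat\Pi_n,\mathcal J).
\]
The infimum is over all data-dependent measures, even those that use $(r,V,\beta^\star,\theta^\star)$. It includes the marginal posterior from every Bayesian model for the jumps.

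We fix $r$, allow $V=V_n$ to vary, and measure the size of the class by
\[
k_n=V_n(\theta^\star\Delta_n)^{-r/2}.
\]
The statements about $\widetilde\Pi_n$ need the condition
\begin{equation}
\label{eq:gap}
\log(n/k_n^2)/\log\log n\to\infty,
\end{equation}
which holds whenever $r<1$ and $V$ is fixed. Let $c_r=\sup_{0<t\le1}t^{1-r}(2-t)$. This is the constant in \eqref{eq:headline}, with $c_0=1$ and $c_1=2$.

\begin{theorem}
\label{thm:any}
If $1\le k_n=o(\sqrt n)$, then
\[
R_n(\mathcal J(r,V_n))\sim\frac{c_r\,k_n\{2\log(n/k_n^2)\}^{1-r/2}}{2\sqrt{\pi n}}.
\]
Under \eqref{eq:gap}, the posterior $\widetilde\Pi_n$ with Winsorized filters satisfies $R_n(\widetilde\Pi_n,\mathcal J(r,V_n))\sim R_n(\mathcal J(r,V_n))$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The least favorable jumps in Theorem~\ref{thm:any} wait for a large Brownian increment and partly reverse it. Independent jumps cannot do this, and the answer for them is different. For $a\in\RR$ and $b\in[0,\infty]$, let $\U(a,b)$ be the set of subharmonic functions $u$ on $\CC$ such that
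\[
u(x)\le0\quad\text{and}\quad u(x+iy)\le y^2+\min(x^2-a,\,b)\qquad\text{for all }x,y\in\RR .
\]
Define
\[
U(a,b)=\sup\{u(1):u\in\U(a,b)\},\qquad A(b)=\sup\{a:U(a,b)=0\}.
\]
The three constraints on $u$ correspond, on a logarithmic scale, to the three conditions in \eqref{eq:filter}, with the mean of the filter continued to complex $m$.

\begin{lemma}
\label{lem:A}
The function $A$ is continuous, concave and nondecreasing on $[0,\infty]$, with $A(0)=1/2$ and $A(\infty)=\pi/4$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

It follows that $A(b)>1/2$ for $b>0$, and that
\begin{equation}
\label{eq:scale}
A(tb)>tA(b),\qquad0<t<1,\quad b\in[0,\infty].
\end{equation}
Hence, for $1\le k_n<\sqrt n$, there is a unique $\Lambda_n>0$ such that
\[
\Lambda_n\,A\Bigl(\frac{\log k_n}{\Lambda_n}\Bigr)=\log\frac n{k_n^2}.
\]
The ratio $\Lambda_n/\log(n/k_n^2)$ lies in $[4/\pi,2]$. It tends to $2$ if $k_n=n^{o(1)}$ and to $4/\pi$ if $k_n=n^{1/2-o(1)}$.

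\begin{theorem}
\label{thm:ind}
If $1\le k_n=o(\sqrt n)$, then
\[
R_n(\mathcal J_{\rm ind}(r,V_n))\sim\frac{k_n\Lambda_n^{1-r/2}}{2\sqrt{\pi n}}.
\]
Under \eqref{eq:gap}, the posterior $\widetilde\Pi_n$ with optimized filters satisfies $R_n(\widetilde\Pi_n,\mathcal J_{\rm ind}(r,V_n))\sim R_n(\mathcal J_{\rm ind}(r,V_n))$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

In both theorems, $k_n=o(\sqrt n)$ is necessary for the minimax error $R_n$ to vanish. Indeed, suppose that $R_n\to0$ along a subsequence on which $k_n/\sqrt n$ stays away from zero. The theorems, applied to the smaller class of size $\max(1,R_n\sqrt n)$, would give that class an error of larger order than $R_n$.

Table~\ref{tab:cases} lists three cases. Under finite activity, independence does not change the minimax error. For every $r>0$ it lowers the constant, and in the last row it does so by the factor $\sqrt{2\pi}$.

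\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\hline
Class & Any dependence & Independent jumps\\
\hline
$r=0$, fixed $V\ge1$ & $\dfrac{V\log n}{\sqrt{\pi n}}$ & $\dfrac{V\log n}{\sqrt{\pi n}}$\\
$0<r<1$, fixed $V$ & $\dfrac{c_rV\{2(1-r)\log n\}^{1-r/2}}{2\sqrt\pi\,n^{(1-r)/2}}$ & $\dfrac{V\{a_r^{-1}(1-r)\log n\}^{1-r/2}}{2\sqrt\pi\,n^{(1-r)/2}}$\\
$r=1$, $V=n^{-o(1)}\to0$ & $\dfrac2{\sqrt\pi}\,V\sqrt{\log(1/V)}$ & $\dfrac{\sqrt2}\pi\,V\sqrt{\log(1/V)}$\\[1ex]
\hline
\end{tabular}
\caption{Asymptotic minimax error when $\theta^\star T=1$. Here $a_r\in(\frac12,\frac\pi4]$ is the solution of $a=A\{ar/(2-2r)\}$.}
\label{tab:cases}
\end{table}

\section{Concluding remarks}
\label{S:discuss}

A posterior that does not model the jumps was known to be efficient to first order. We have shown that it can also have the smallest possible worst-case Bernstein--von Mises error, including the constant. In this sense no model for the jumps can improve on it, and neither can knowledge of their activity when \eqref{eq:gap} holds.

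The constants are asymptotic, and we have not tuned the procedure for moderate samples. The set $\K$ is empty for $n\le10^7$, and then $\tilde\theta_n=\hat\theta_{n,0}$. By \eqref{eq:single}, this simple estimate alone attains \eqref{eq:headline} up to the factor $(1-r)^{-(1-r/2)}$.

We have kept the volatility constant and the observations free of noise, so the results of \citet{wang} in those two directions are not covered. We also do not know a closed form for $A(b)$ when $0<b<\infty$.

\appendix

\section{Proofs}

Constants $c,C>0$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem:laplace}}

Choose $c_0\le1/4$ so that the prior density is Lipschitz and bounded below on $\{|\theta/\theta^\star-1|\le3c_0\}$. The claim is trivial unless $|v/\theta^\star-1|\le c_0$. Put $\theta=v(1+h\sqrt{2/n})$. The likelihood relative to its maximum is $\exp\{-nf(\theta/v)/2\}$, where $f(x)=\log x+1/x-1$.

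For $|x-1|\le c_0$ we have $f(x)=(x-1)^2/2+O(|x-1|^3)$ and $f(x)\ge c(x-1)^2$. On this range, the posterior density of $h$, scaled to equal one at $h=0$, differs from $e^{-h^2/2}$ by at most $Cn^{-1/2}(1+|h|^3)e^{-ch^2}$. Elsewhere $f\ge c$, and since the prior is proper the remaining mass is at most $C\sqrt n\,e^{-cn}$. Thus $d(\Pi_n^v,\nm(v,2v^2/n))\le Cn^{-1/2}$. For a continuous prior density, uniform continuity gives $o(1)$ instead.

Changing the variance to $2\theta^{\star2}/n$ costs at most $C|v-\theta^\star|$. Finally, two normal laws with standard deviation $\sigma$ and means $h$ apart are at distance
\begin{equation}
\label{eq:normaltv}
\prob\{|Z|\le|h|/(2\sigma)\}\le|h|/(\sigma\sqrt{2\pi}).
\end{equation}
With $\sigma=\theta^\star\sqrt{2/n}$ this gives the first term. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We may assume that $n$ is large, and it suffices to prove the bounds with a fixed power of $1+\eps$ in place of $1+\eps$. Let $\delta=\beta^\star(\Delta_n/\theta^\star)^{1/2}$, so that $n\delta^2$ is constant. In setting (a) put $(m_i,j_i)=(\delta,\mu_i)$. In setting (b) condition on $J$ and put $(m_i,j_i)=(\delta+\mu_i,0)$. In both settings the $m_i$ are deterministic and
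\[
D_i=(\theta^\star\Delta_n)^{1/2}(Z_i+m_i+j_i).
\]
Define
\[
Q=\sum_i\min(m_i^2,1),\qquad B(\lambda)=\sum_i\{\min(m_i^2,\lambda)+w_\lambda(j_i)\}.
\]
Then $Q\le B(1)$ and $B(\lambda)\le(1+\eps)B_n(\lambda)+C$. Also, $B$ is nondecreasing and $B(s^2\lambda)\le\max(1,s^2)B(\lambda)$. Off the event $\mathcal E=\{B(1)\le\sqrt n\}$ we use $d\le1\le B(1)/\sqrt n$. So we work on $\mathcal E$ and may assume $Q\le\sqrt n$.

With $\hat s^2=\bar\theta_n/\theta^\star$, we have $n\hat\theta_{n,k}/\theta^\star=S_k(\hat s)$, where
\[
S_k(s)=s^2\sum_i\psi_k\{(Z_i+m_i+j_i)/s\}.
\]
Two elementary facts will be used. First, in setting (a) the map $y\mapsto s^2\psi_k(y/s)$ is, up to an additive constant, the square of a $1$-Lipschitz function with values in $[0,s\lambda_k^{1/2}]$. Therefore
\begin{equation}
\label{eq:delete}
\text{deleting all the $j_i$ changes $S_k(s)$ by at most }\textstyle\sum_iw_{s^2\lambda_k}(j_i).
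\end{equation}
Second, for even $h\ge0$ and $|m|\le1$,
\begin{equation}
\label{eq:cosh}
\E h(Z+m)=e^{-m^2/2}\,\E\{h(Z)\cosh(mZ)\}\le\E h(Z)+m^2\,\E\{h(Z)\cosh Z\}.
\end{equation}

\emph{The preliminary scale.} Let $h_t(y)=\min(y^2/t,1)$ for $t\in[e^{-2},e^2]$. On $\mathcal E$, deleting the $j_i$ changes $\sum_ih_t(Z_i+m_i+j_i)$ by at most $C\sum_i\min(|j_i|,1)\le C\sqrt n$. The function $m\mapsto\E h_t(Z+m)$ is even and bounded, with bounded second derivative, so $\sum_i|\E h_t(Z+m_i)-\E h_t(Z)|\le CQ\le C\sqrt n$. The derivative of $\E h_t(Z)$ in $t$ is at most $-c$, and the empirical sum is monotone in $t$. Hoeffding's inequality now gives
\begin{equation}
\label{eq:pilot}
\prob(\mathcal E,\ \sqrt n\,|\log\hat s^2|\ge x)\le Ce^{-cx^2},\qquad0\le x\le\sqrt n.
\end{equation}
The variable $\sqrt n\log\hat s^2$ takes values in a translate of the integers. Let $\mathcal S$ be the set of possible values of $\hat s$ with $\sqrt n\,|\log s^2|\le C_1\sqrt{\log n}$. For $C_1$ large, $\prob(\mathcal E,\hat s\notin\mathcal S)\le C/n$.

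\emph{The filters with $k\in\K$.} Fix $k$ and $s\in\mathcal S$. Put $f_m(y)=\psi_k(y+m)-y^2$ and $e_m=\E f_m(Z)$, so that $0\le e_m\le\min(m^2,\lambda_k)$. We claim that
\[
\V f_m(Z)\le C\{k^2/n+k\min(m^2,1)\}.
\]
For $|m|>1$ this follows from $\psi_k^2\le k$. For $|m|\le1$, write $f_m(y)=2my+m^2-g(y+m)$ with $g(y)=y^2-\psi_k(y)$, and apply \eqref{eq:cosh} to $g^2\le2k+2y^4$. Thus the numbers $\sigma_i^2=\V f_{m_i/s}(Z)$ have sum $\sigma^2\le C(k^2+kQ)$.

Consider the independent variables
\[
\zeta_i(s)=\{f_{m_i/s}(Z_i/s)-e_{m_i/s}\}\,1(Z_i^2\le12\log n),
\]
which are bounded by $Ck$. On $\{s^2y^2\le12\log n\}$, the ratio $\ell(y)=s\,e^{(1-s^2)y^2/2}$ of the densities of $Z/s$ and $Z$ satisfies $|\ell(y)-1|\le C|s-1|(1+y^2)\le C$. A change of measure and the Cauchy--Schwarz inequality give
\[
\E\zeta_i(s)^2\le C\sigma_i^2,\qquad|\E\zeta_i(s)|\le C(|s-1|+n^{-1})\sigma_i.
\]
So $\Gamma_k(s)=|\sum_i\zeta_i(s)|$ has $L^2$ norm at most $C(1+\sqrt n\,|s-1|)(k+Q)$. By Cauchy--Schwarz and \eqref{eq:pilot},
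\begin{equation}
\label{eq:noise1}
\E\{\Gamma_k(\hat s);\,\mathcal E,\,\hat s\in\mathcal S\}\le\sum_{s\in\mathcal S}\|\Gamma_k(s)\|_2\,\prob(\mathcal E,\hat s=s)^{1/2}\le C(k+Q).
\end{equation}
By Bernstein's inequality and a union bound, with probability at least $1-C/n$,
\begin{equation}
\label{eq:noise2}
\Gamma_k(s)\le C(\sigma\sqrt{\log n}+k\log n)\le Q+k\log^2n\quad\text{for all }k\in\K,\ s\in\mathcal S.
\end{equation}
Also $\max_iZ_i^2\le12\log n$ with probability at least $1-1/n$. On that event, \eqref{eq:delete} and the bound on $e_m$ give
\begin{equation}
\label{eq:Sk}
|S_k(s)-S|\le(1+\eps)B(\lambda_k)+s^2\Gamma_k(s).
\end{equation}

\emph{The index $k=0$.} For $s\in\mathcal S$ we have $|s^2\lambda_0-\lambda_0|\le1$. Delete the $j_i$ by \eqref{eq:delete}, and consider the $i$th term of $S_0(s)-S$. If $|m_i|>1$, its absolute value is at most
\[
\min\{(Z_i+m_i)^2,s^2\lambda_0\}+Z_i^2\le(1+\eps)\min(m_i^2,s^2\lambda_0)+CZ_i^2 .
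\]
There are at most $Q$ such indices. If $|m_i|\le1$, the term equals $m_i^2+2m_iZ_i-g_i$, where $0\le g_i\le2\{(Z_i+m_i)^2-\lambda_0+1\}_+$. By \eqref{eq:cosh}, this upper bound has mean at most $C/n+Cm_i^2$. The sum of $m_iZ_i$ over these indices has variance at most $Q$. Hence there is a variable $R\ge0$, not depending on $s$, with
\begin{equation}
\label{eq:S0}
|S_0(s)-S|\le(1+\eps)^2B(\lambda_0)+R,\qquad\E R\le C(1+Q).
\end{equation}

\emph{Conclusion.} Lemma~\ref{lem:laplace} implies
\begin{equation}
\label{eq:reduce}
d(\Pi_n^v,N_n^\circ)\le(1+\eps)\frac{|nv/\theta^\star-S|}{2\sqrt{\pi n}}+C|S/n-1|+Cn^{-1/2},
\end{equation}
and $\E|S/n-1|\le\sqrt{2/n}$. Together with \eqref{eq:noise1}, \eqref{eq:Sk} and \eqref{eq:S0}, this proves \eqref{eq:single}.

For \eqref{eq:oracle}, put $b_k=(1+\eps)^2B(\lambda_k)+R+2Q$, which is nonincreasing in $k$. On $\mathcal E$, outside an event of probability $C/n$, we have $|S_0(\hat s)-S|\le b_0$. There, by \eqref{eq:noise2} and \eqref{eq:Sk}, each interval $S_k(\hat s)\pm\hat s^2k\log^2n$ contains a point within $b_k$ of $S$. After step $k$, the current value, multiplied by $n/\theta^\star$, is therefore within $b_k+2\hat s^2k\log^2n$ of $S$. Later steps preserve this bound, because projecting $x$ onto an interval that contains $x'$ gives a point between $x$ and $x'$. So
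\[
|n\tilde\theta_n/\theta^\star-S|\le\min_{k\in\{0\}\cup\K}\{b_k+2\hat s^2k\log^2n\},
\]
and \eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
\label{SS:any}

\emph{Upper bound.} By the definition of $c_r$,
\[
w_\lambda(\mu)\le c_r\lambda^{1-r/2}\min(|\mu|,\lambda^{1/2})^r,\qquad
\min(\mu^2,\lambda)\le\lambda^{1-r/2}\min(|\mu|,\lambda^{1/2})^r.
\]
The function $\min(|\cdot|,\lambda^{1/2})^r$ is subadditive, and $\lambda_0\theta^\star\Delta_n\le1$ for large $n$. So, uniformly over the class and for $1\le\lambda\le\lambda_0$,
\begin{equation}
\label{eq:EB}
\E B_n(\lambda)\le c_rk_n\lambda^{1-r/2}\ \text{ in (a)},\qquad\E B_n(\lambda)\le k_n\lambda^{1-r/2}\ \text{ in (b)}.
\end{equation}
By passing to subsequences, assume that $\log k_n/\log n\to\gamma$. If $\gamma=0$, take $k=0$ in Theorem~\ref{thm:oracle}. If $\gamma>0$, take in \eqref{eq:single} the largest $k\in\K$ below $k_n$. Under \eqref{eq:gap}, take in \eqref{eq:oracle} the largest $k\in\K$ below $k_n/\log^2n$. Both choices satisfy
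\begin{equation}
\label{eq:kchoice}
\log(k_n/k)=o\{\log(n/k_n^2)\}.
\end{equation}
In all cases $\lambda_k\sim2\log(n/k_n^2)\to\infty$, and the terms other than $B_n(\lambda_k)$ contribute $O(k_n/\sqrt n)$. Since $\eps$ is arbitrary, both upper bounds follow.

\emph{Lower bound.} Treat $\beta^\star$ and $\theta^\star$ as known, so that the data are $\xi_i=Z_i+\mu_i$. We use the following form of the two-point method.

\begin{lemma}
\label{lem:twopoint}
Let $\prob_0$ and $\prob_1$ be sequences of models under which the laws of $(\xi_1,\dots,\xi_n)$ are at total variation distance $o(1)$. Suppose that $0\ne h_n=o(\sqrt n)$ and that $(\sum_i\xi_i^2-S)/h_n\to j$ in $\prob_j$-probability, for $j=0,1$. If $p_n\le1/2$, then under $(1-p_n)\prob_0+p_n\prob_1$ every $\widehat\Pi_n$ has error at least $\{1-o(1)\}\,p_n|h_n|/(2\sqrt{\pi n})$.
\end{lemma}

\begin{proof}
Let $M_j$ be the normal law with mean $\theta^\star(\sum_i\xi_i^2-jh_n)/n$ and variance $2\theta^{\star2}/n$. It is a function of the data. By \eqref{eq:normaltv}, $d_n=d(M_0,M_1)$ is deterministic, $d_n\sim|h_n|/(2\sqrt{\pi n})$, and $d(M_j,N_n^\circ)/d_n\to0$ in $\prob_j$-probability. With $L_j=\min\{d(\widehat\Pi_n,M_j)/d_n,1\}$, this gives $\E_jd(\widehat\Pi_n,N_n^\circ)\ge d_n\{\E_jL_j-o(1)\}$. By the triangle inequality $L_0+L_1\ge1$, so $\E_0L_0+\E_1L_1\ge1-o(1)$.
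\end{proof}

Fix $\eta\in(0,1)$ and $t\in(0,1]$. Put
\[
\lambda=2\log(n/k_n^2),\qquad x_0=\{(1-\eta)\lambda\}^{1/2},\qquad m=k_ne^{\eta\lambda/16}.
\]
Then $m\to\infty$, $mx_0^2=o(\sqrt n)$, and $m^2/\{n\phi(x_0)\}=\sqrt{2\pi}\,e^{-3\eta\lambda/8}\to0$.

Under $\prob_0$ let $J=0$. Under $\prob_1$, independently for each $i$, if $Z_i\in I=[x_0-1,x_0]$ let $J$ jump at time $t_i$ with probability $m/\{n\phi(Z_i)\}$, the size being such that $\mu_i=-tx_0$. This process is adapted, and its number of jumps is binomial with mean $m$. The $\xi_i$ are iid with density
\[
f=\phi+(m/n)(1_{I-tx_0}-1_I).
\]
Both intervals lie in $[-x_0,x_0]$, so $n\int(f-\phi)^2/\phi\le2m^2/\{n\phi(x_0)\}\to0$. Hence the two laws of the data are at distance $o(1)$.

Each jump changes $Z_i^2$ by $-t(2-t)x_0^2+O(x_0)$, so Lemma~\ref{lem:twopoint} applies with $h_n=-t(2-t)mx_0^2$. Take $p_n=k_n/\{m(tx_0)^r\}\to0$. The mixture, with its component chosen at time zero, belongs to $\mathcal J(r,V_n)$. The resulting lower bound is
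\[
\{1-o(1)\}\,t^{1-r}(2-t)\,k_nx_0^{2-r}/(2\sqrt{\pi n}).
\]
Now let $\eta\to0$ and take the supremum over $t$. \qed

\subsection{Proof of Lemma~\ref{lem:A}}

Write $z=x+iy$. The function $U\le0$ is nonincreasing in $a$ and nondecreasing in $b$. For finite arguments it is concave, since competitors can be averaged, and Lipschitz, since a constant can be subtracted from a competitor. So $\{U=0\}$ is closed and convex. Once $A$ is known to be finite, it follows that $A$ is concave, nondecreasing and upper semicontinuous, hence continuous, on $[0,\infty)$. It remains to treat the endpoints.

\emph{The value at zero.} The function $-\Re(z-1)^2$ belongs to $\U(\frac12,0)$, so $A(0)\ge\frac12$. Now let $u\in\U(a,0)$ with $\frac12<a<2$, and put $L=\sqrt{2a}$. The subharmonic function $u+\Re z^2$ is bounded above on the strip $L/2\le x\le L$. It is at most $0$ on the left edge and at most $L^2$ on the right edge. By the maximum principle for a strip, it is at most $2Lx-L^2$ inside. At $z=1$ this gives $u(1)\le-(L-1)^2<0$. Thus $A(0)=\frac12$.

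\emph{An extremal function for $b=\infty$.} Let $\Omega=\{x>0,\ x^2-y^2>\frac12\}$ and $\Omega'=\Omega\setminus[1,\infty)$. Using the principal square root, define an even function on $\CC$ by
\[
u^*(z)=\begin{cases}|z|^2-\pi/4,&x^2-y^2\le\frac12,\\ 2\Re\int_1^z\sqrt{1-\zeta^2}\,d\zeta,&z\in\Omega',\\ 0,&z\in[1,\infty).\end{cases}
\]
On the hyperbola $\partial\Omega$ we have $\sqrt{1-z^2}=\bar z$, so the first two expressions have the same gradient there. Both equal $\frac12-\frac\pi4$ at $z=2^{-1/2}$. Hence $u^*$ is $C^1$ across the hyperbola. It is continuous across $[1,\infty)$, and its derivative in either vertical direction away from this ray is $2\sqrt{x^2-1}\ge0$. So $u^*$ is subharmonic.

In $\Omega'$ we have $\Re(1-z^2)<\Re z^2$ and $|1-z^2|<|z^2|$. Since $2(\Re\sqrt\zeta)^2=|\zeta|+\Re\zeta$, this gives $0\le\Re\sqrt{1-z^2}\le x$. Thus $0\le\partial_xu^*\le2x$ for all $x\ge0$, and integrating from the imaginary axis yields
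\begin{equation}
\label{eq:ustar}
|\partial_xu^*|\le2|x|,\qquad-\pi/4\le u^*-y^2\le x^2-\pi/4.
\end{equation}
On the real line, $u^*<0$ on $(-1,1)$ and $u^*=0$ elsewhere. So $u^*\in\U(\pi/4,\infty)$ and $A(\infty)\ge\pi/4$.

Next, every $u\in\U(\pi/4,\infty)$ satisfies $u\le u^*$. By symmetry, this needs proof only in $\Omega'$. There $u-u^*$ is subharmonic and at most $x^2$, and it is at most zero on the boundary. Let $\zeta=(z^2-\frac12)^2$ and $P=\zeta(\frac14-\zeta)$. For $z\in\Omega'$, $\zeta$ avoids $(-\infty,0]\cup[\frac14,\infty)$, so $P$ avoids $(-\infty,0]$. Therefore $\Re P^{1/3}\ge\frac12|P|^{1/3}$ is a positive harmonic function on $\Omega'$ that grows like $|z|^{8/3}$. The maximum principle gives $u-u^*\le\eps\Re P^{1/3}$ for every $\eps>0$, as required.

If $a>\pi/4$ and $u\in\U(a,\infty)$, put $s=(4a/\pi)^{1/2}>1$. Then $s^{-2}u(s\,\cdot)\in\U(\pi/4,\infty)$, so $u(1)\le s^2u^*(1/s)<0$. Hence $A(\infty)=\pi/4$.

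\emph{Continuity at infinity.} Fix $\delta\in(0,1)$. Choose a smooth, compactly supported $\chi$ on $\RR$ with $0\le\chi\le1-\delta$, with $\chi=1-\delta$ on $[-1,1]$, and with $4|x\chi'|+(1+x^2)|\chi''|\le2\delta$. A smooth step function of $(\log|x|)/L$ will do, for $L$ large. Put $u=y^2+\chi(x)(u^*-y^2)$. By \eqref{eq:ustar}, its distributional Laplacian is
\[
2(1-\chi)+\chi\,\nabla^2u^*+2\chi'\partial_xu^*+\chi''(u^*-y^2)\ge0.
\]
Also $u\le0$ on $\RR$, $u(1)=0$, and $u\le y^2+\chi(x)(x^2-\pi/4)$. So $u\in\U((1-\delta)\pi/4,b)$ with $b=\sup_xx^2\chi(x)<\infty$. Thus $A(b)\to\pi/4$ as $b\to\infty$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:ind}}

We turn a subharmonic function into a filter by means of the following case of Theorem~4.4.2 in \citet{hormander}. If $\Phi$ is subharmonic on $\CC$ and $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial g=f$ has a solution with
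\[
\int|g|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.
\]
We combine it with the standard device, due to Bombieri, of prescribing a value by putting a logarithmic pole in the weight.

\begin{lemma}
\label{lem:filter}
Suppose that $a>0$, $b<\infty$ and $U(a,b)=0$. For every $\delta>0$ and all large $N$, there is an even continuous $\psi$ such that, for all $m\in\RR$,
\[
\begin{gathered}
0\le\E\psi(Z+m)-1\le\min\{m^2,(1+\delta)N\},\\
\E\{\psi(Z)-Z^2\}^2\le e^{-(a-\delta)N},\qquad\sup\psi^2\le e^{(b+\delta)N}.
\end{gathered}
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$, put $\tau=\eta^3$, and write $\Psi(z)=y^2+\min(x^2-a,b)$. Constants may depend on $\eta$ but not on $N$.

\emph{An entire function.} Choose $u\in\U(a,b)$ with $u(1)>-\tau$. The maximum principle for a strip gives $u\le(1+b)|y|$ for $|y|\le1$. Convolve $u$ with a smooth radial probability density supported in the disc of radius $\rho=\tau/(3+3b)$. The result $u_1\ge u$ is smooth and subharmonic, with $u_1\le\Psi+\tau$ everywhere and $u_1\le\tau$ for $|y|\le2\rho$.

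Let $\chi$ be smooth, equal to one near $z=1$, and compactly supported in $\{u_1>-\tau\}$. Put $M=(\frac12-\eta)N$, and apply H\"ormander's theorem with $f=\bar\partial\chi$ and $\Phi=Mu_1+2\log|z-1|$. The solution $g$ is holomorphic near $1$, and it vanishes at $1$ because $|z-1|^{-2}$ is not integrable there. So $H=\chi-g$ is entire, $H(1)=1$, and
\[
\int|H|^2e^{-Mu_1}(1+|z|^2)^{-3}\le Ce^{\tau M}.
\]
On the disc of radius $\rho/(1+|z|)$ about $z$, $\Psi$ exceeds $\Psi(z)$ by at most $\tau$. The mean value inequality on this disc gives
\begin{equation}
\label{eq:H}
|H(z)|^2\le C(1+|z|)^8e^{3\tau N/2+M\Psi(z)}.
\end{equation}
For $|y|\le\rho$, the same bound holds with $\Psi$ replaced by zero.

\emph{A density concentrated near $\sqrt N$.} Define the entire function
\[
p_1(z)=H(z/\sqrt N)\,\overline{H(\bar z/\sqrt N)}\;e^{-\eta(z-\sqrt N)^2/2}.
\]
It is nonnegative on $\RR$ and equals one at $\sqrt N$. On the unit disc about $\sqrt N$ its modulus is at most $Ce^{3\tau N/2}$. Cauchy's estimate for $p_1'$ therefore gives $I=\int_\RR|x|p_1(x)\,dx\ge ce^{-3\tau N/2}$.

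The function $p(z)=z\{p_1(z)+p_1(-z)\}/I$ is odd and entire, and its restriction to $(0,\infty)$ is the density of a random variable $Y$. By \eqref{eq:H}, after absorbing polynomial factors, for large $N$ we have
\begin{align}
\log|p(x+iy)|&\le4\tau N+(\tfrac12-\tfrac\eta4)y^2+(\tfrac12-\eta)\min(x^2-aN,bN)-\tfrac\eta4(|x|-\sqrt N)^2,\label{eq:p1}\\
\log|p(x)|&\le4\tau N-\tfrac\eta4(|x|-\sqrt N)^2.\label{eq:p2}
\end{align}
Since $\tau=\eta^3$, \eqref{eq:p2} implies $\E Y^2\le(1+5\eta)^2N+o(1)$.

\emph{Deconvolution.} By \eqref{eq:p1}, $q(t)=\E p(t+iZ)$ is a well-defined, real, odd and integrable function on $\RR$. Shifting contours shows that the Fourier transforms satisfy $\hat q(s)=e^{s^2/2}\hat p(s)$, so $q*\phi=p$. Another contour shift gives, for every real $x$,
\[
q(t)=(2\pi)^{-1/2}\int_\RR p(x+iy)\,e^{(x+iy-t)^2/2}\,dy.
\]
Use \eqref{eq:p1} in this formula and in its $t$-derivative, first with $x=t$ and then with $x=t/2$. This yields
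\begin{align}
|q(t)|+|q'(t)|&\le Ce^{4\tau N+bN/2-\eta(|t|-\sqrt N)^2/4},\label{eq:q1}\\
|q(t)|+|q'(t)|&\le C(1+|t|)\,e^{4\tau N-(1/2-\eta)aN+(1-\eta)t^2/4}.\label{eq:q2}
\end{align}
The function $F(t)=\int_t^\infty q$ is even, and $\E F(Z+m)=\prob(Y>|m|)$. Let $(\mathcal Df)(t)=tf(t)-f'(t)$. Integration by parts gives $\E(\mathcal Df)(Z+m)=m\,\E f(Z+m)$. Define
\[
\psi=1+\mathcal D^2F=1+(t^2-1)F-2tF'+F''.
\]
Then $\E\psi(Z+m)-1=m^2\,\prob(Y>|m|)$, which lies between $0$ and $\min(m^2,\E Y^2)$. By \eqref{eq:q1}, $\sup|\psi|\le CNe^{4\tau N+bN/2}$.

Finally, $\psi(t)-t^2=\mathcal D^2(F-1)(t)$. Since $\E F(Z)=1$, we have $F(t)-1=\E\int_0^Zq-\int_0^tq$. So $|\psi(t)-t^2|$ is at most $C(1+|t|)^3$ times the right side of \eqref{eq:q2}, and
\[
\E\{\psi(Z)-Z^2\}^2\le Ce^{8\tau N-(1-2\eta)aN}.
\]
Taking $\eta$ small enough proves the lemma.
\end{proof}

To prove the upper bound, choose $k$ as in Section~\ref{SS:any} and use part (b) of Theorem~\ref{thm:oracle}. By \eqref{eq:EB}, it suffices to show that the optimized filters have $\lambda_k\le\{1+o(1)\}\Lambda_n$. If $\gamma=0$, then $\lambda_0\sim\Lambda_n$ by Lemma~\ref{lem:A}.

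If $\gamma>0$, pass to a subsequence on which $\log k_n/\Lambda_n\to b\in(0,\infty]$, and put $N=(1+\eps)\Lambda_n$. By \eqref{eq:kchoice},
\[
\frac{\log(n/k^2)}N\to a'=\frac{A(b)}{1+\eps},\qquad\frac{\log k}N\to b'=\frac b{1+\eps}.
\]
By \eqref{eq:scale}, $a'<A(b')$. By continuity there is a finite $b_1<b'$ with $A(b_1)>a'$. Apply Lemma~\ref{lem:filter} to $(A(b_1),b_1)$, with $\delta$ less than each of $\eps$, $A(b_1)-a'$ and $b'-b_1$. For large $n$ it gives a $(k,(1+\eps)N)$-filter. Hence $\lambda_k\le1+(1+\eps)^2\Lambda_n$, and $\eps$ is arbitrary. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:ind}}

Write $k=k_n$ and $\Lambda=\Lambda_n$, and pass to a subsequence on which $\log k/\Lambda\to b\in[0,\infty]$. Fix $\eta\in(0,1)$, and put $x_0=\{(1-\eta)\Lambda\}^{1/2}$ and $N=(1+\eta)x_0^2=(1-\eta^2)\Lambda$. We show that many jumps of standardized size $x_0$ can be hidden by far fewer jumps of other sizes.

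\emph{A bound on Gaussian averages.} Let $v=(1+\eta)/(2\eta)>1$. Let $\nu=\nm(x_0,v-1)$, and let $q=\phi*\nu$ be the $\nm(x_0,v)$ density. Put $\varpi=(n/k^2)\phi+q/k$. For a real, continuous, compactly supported $g$, define the entire functions
\[
G(z)=\int g(t)\phi(t-z)\,dt,\qquad F(z)=G(z)\,e^{-\eta(z-x_0)^2/2},
\]
and the norm $\|g\|=\max\{(\int g^2\varpi)^{1/2},\,\sup_\RR|F|\}$.

Suppose that $\|g\|\le1$. We have $|\phi(t-x-iy)|=e^{y^2/2}\phi(t-x)$, and
\[
\int\frac{\phi(t-x)^2}{\phi(t)}\,dt=e^{x^2},\qquad\int\frac{\phi(t-x)^2}{q(t)}\,dt=C_\eta e^{\eta(x-x_0)^2},
\]
where $C_\eta=v\sqrt\eta\ge1$. So the Cauchy--Schwarz inequality gives
\[
|F(x+iy)|^2\le C_\eta\,e^{(1+\eta)y^2}\min\{(k^2/n)e^{x^2},\,k\}.
\]
Unless $F\equiv0$, the function $N^{-1}\log\{|F(x_0z)|^2/C_\eta\}$ therefore belongs to $\U(a_n,b_n)$, where
\[
a_n=\frac{\log(n/k^2)}N\to\frac{A(b)}{1-\eta^2},\qquad b_n=\frac{\log k}N\to\frac b{1-\eta^2}.
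\]
By \eqref{eq:scale}, $\lim a_n>A(\lim b_n)$. It follows that $\limsup U(a_n,b_n)<0$: use the continuity of $U$ if $b<\infty$, and $U(a_n,b_n)\le U(a_n,\infty)$ if $b=\infty$. Hence there is $\delta\in(0,\frac14)$ such that, with $\kappa=e^{-\delta\Lambda}$ and $n$ large,
\[
|G(x_0)|\le\kappa^3\|g\|\quad\text{for all }g.
\]

\emph{Duality.} The map $g\mapsto(g,F|_\RR)$ is an isometry into $L^2(\varpi)\times C_0(\RR)$ with the maximum norm. By the Hahn--Banach and Riesz theorems, $G(x_0)=\int gh\varpi+\int F\,d\rho_0$ for all $g$, where the function $h\in L^2(\varpi)$ and the signed measure $\rho_0$ both have norm at most $\kappa^3$. Put $\rho(dx)=e^{-\eta(x-x_0)^2/2}\rho_0(dx)$. Then, almost everywhere,
\begin{equation}
\label{eq:dual}
\phi(\cdot-x_0)-\phi*\rho=h\varpi,
\end{equation}
with $\int h^2\varpi\le\kappa^6$, $|\rho|(\RR)\le\kappa^3$ and $\int x^2\,d|\rho|\le C\Lambda\kappa^3$.

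\emph{The two models.} Let $m=k/\kappa\to\infty$. Since $k/\sqrt n\le e^{-\Lambda/4}$, we have $mx_0^2=o(\sqrt n)$. Write $\rho=\rho_+-\rho_-$ for the Jordan decomposition and $\delta_x$ for the point mass at $x$. Set
\[
\nu_0=m\rho_++k\kappa\nu,\qquad\nu_1=m\delta_{x_0}+m\rho_-+k\kappa\nu.
\]
Both $\nu_0$ and $\nu_1-m\delta_{x_0}$ integrate $1+x^2$ to at most $Ck\kappa\Lambda=o(k)$. Under $\prob_j$, let the $\mu_i$ be independent of $W$ and iid with law $\{1-\nu_j(\RR)/n\}\delta_0+\nu_j/n$. Each nonzero $\mu_i$ is produced by a single jump in its window.

Let $f_j$ be the density of $\xi_i$ under $\prob_j$. By \eqref{eq:dual}, for large $n$,
\[
f_1-f_0=\frac mn\bigl[h\varpi-\{1-\rho(\RR)\}\phi\bigr],\qquad f_0\ge\frac\phi2+\frac{k\kappa}n\,q\ge\frac{\kappa k^2}n\,\varpi.
\]
Consequently,
\[
n\int\frac{(f_1-f_0)^2}{f_0}\le\frac{2m^2}n\Bigl(\frac{n\kappa^6}{\kappa k^2}+8\Bigr)=2\kappa^3+\frac{16m^2}n\to0,
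\]
so the two laws of the data are at distance $o(1)$.

Under $\prob_j$ we have $\sum_i\mu_i^2=\{j+o_\prob(1)\}mx_0^2$ and $\sum_i\mu_iZ_i=O_\prob(m^{1/2}x_0)$. So Lemma~\ref{lem:twopoint} applies with $h_n=mx_0^2$. Take $p_n=(1-\eta)k/(mx_0^r)\to0$. Under the mixture, $J$ is independent of $W$ and $\E\sum_i|\mu_i|^r\le(1-\eta)k+o(k)$. The mixture therefore belongs to $\mathcal J_{\rm ind}(r,V_n)$ for large $n$, and
\[
R_n(\mathcal J_{\rm ind}(r,V_n))\ge\{1-o(1)\}(1-\eta)^{2-r/2}\,\frac{k\Lambda^{1-r/2}}{2\sqrt{\pi n}}.
\]
Letting $\eta\to0$ completes the proof. \qed

\end{document}
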